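# Simple Renewal Contracts for Non-Verifiable Capacity: Tight Guarantees for Every Demand Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** A high-tech manufacturer (OEM) can neither verify a supplier's capacity nor collect a penalty when it falls short. Over successive product generations she can instead use future prices, bonuses and renewal as incentives. We ask how much she loses by using a simple contract. Our benchmark is the best history-dependent contract in which orders equal demand, wholesale prices cover production cost, suppliers never pay the OEM, and the OEM is free to walk away.

For independent and identically distributed demand, the better of two explicit single-price contracts, a spot contract and a quota renewal contract, earns at least $1/\kappa$ of this benchmark, where $\kappa=4.805\ldots$. This holds for every demand distribution, margin and discount factor $\delta$. For each $\delta$, the constant cannot be improved by any choice of a single price and a renewal rule. We also find the exact worst-case share of first-best profit that the OEM can secure within the benchmark class, and show that the quota contract guarantees it. If demand has an increasing failure rate, a quota contract coordinates the supply chain and gives her the share $\sigma$ solving $(1-\sigma)e^{\sigma}=1-\delta$, which exceeds 96% at $\delta=0.9$. The factor $\kappa$ extends to assembly systems and, under two stated conditions, to generation-dependent demand and costs.

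## 1 Introduction

A high-tech original equipment manufacturer (OEM) relies on suppliers who must build capacity for each product generation before its demand is known. Meijer, van Jaarsveld, de Kok and Tang (2021), hereafter MJKT, model this relationship. Three of its features matter here.

1. **Hidden capacity.** Underinvestment comes to light only if demand happens to exceed the capacity that was built.
2. **Unenforceable penalties.** A lost sale is worth so much more than the component that the supplier cannot pay a penalty large enough to align incentives.
3. **Successive generations.** Each generation needs new capacity, so the OEM can replace the supplier between generations.

MJKT propose to fix the wholesale price and renew the supplier only if he meets demand. When demand is a constant plus an exponential variable, they show that this contract can coordinate the supply chain and often gives the OEM most of the profit.

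This leaves two questions. First, how much better could the OEM do with an elaborate contract? She could make prices depend on the delivery record, promise bonuses, or randomize. Second, what survives when demand has another distribution? Non-renewal acts through the tail of demand, so an exponential tail is a strong assumption.

We answer both questions for the class of contracts defined in §4.1. It allows all the instruments just listed, provided that prices cover production cost and the OEM never prefers to quit. It excludes penalties and orders in excess of demand.

Our main result is that two numbers determine the OEM's optimal profit up to a universal constant. One is the profit $M$ of the best one-generation wholesale price contract, which we call the *spot contract*. The other is the profit $N$ of a *quota contract* with an explicit price, which renews the supplier whenever he meets demand up to the first-best capacity. For i.i.d. demand with any distribution, the optimal profit per generation satisfies

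$$\max\{M,N\}\le \mathrm{OPT}\le \kappa\max\{M,N\},\qquad \kappa=4.805\ldots$$

We obtain the best upper bound for every ratio $N/M$, and show that no single-price contract improves on $\kappa$.

A constant is possible because the stockout probability has two roles. It determines the price that induces a capacity in a single generation, and it is the chance that a supplier who builds only that capacity is caught. Where it is large, a low price already works. Where it is close to its first-best value, a promise about the future has little more force than in the quota contract.

We then turn to the OEM's share of first-best profit. Let $p$ be the ratio of capacity cost to gross margin. Over all demand distributions, the worst-case share of the optimal contract is exactly $\delta p/(1-\delta+\delta p)$, and the quota contract guarantees it. Neither the spot contract nor MJKT's renewal rule guarantees any positive share. For demand with an increasing failure rate, we obtain a much larger share that does not depend on the margin.

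§2 discusses related work and §3 treats a single generation. §4 contains the results for multiple generations. §5 allows generation-dependent data and multiple components, and §6 concludes. The proofs are collected in the Appendix.

## 2 Literature Review

Besides MJKT, the closest work is by Taylor and Plambeck (2007a, b). They derive optimal relational contracts for capacity investment and compare them with simpler ones. Our quota rule ends the relationship only when a shortfall proves underinvestment. This is essentially the trigger in their simple contracts, and we do not claim the rule as new. Their buyer may order more than her demand to monitor the supplier, which we exclude, as MJKT do. To our knowledge, this literature has no guarantee for a simple contract against the optimal one that is uniform over distributions, margins and discount factors.

The use of future rents to deter shirking goes back to Klein and Leffler (1981) and Shapiro and Stiglitz (1984). With unrestricted transfers, stationary relational contracts are optimal (Levin 2003). With limited liability, optimal contracts generally defer rewards and depend on history (Thomas and Worrall 1994; Fong and Li 2017). We use this idea of deferred rewards in our worst-case example. We describe incentives by continuation values, following Abreu, Pearce and Stacchetti (1990).

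Our study also relates to worst-case analysis of simple contracts. Perakis and Roels (2007) bound the inefficiency of one-period wholesale price contracts under a failure rate condition. Dütting, Roughgarden and Talgam-Cohen (2019) show that static linear contracts have no constant guarantee against optimal ones. Our examples use continuous versions of their equal-revenue construction. The form of our result, in which the better of two simple schemes approximates a complicated optimum, is modeled on the auction theorem of Babaioff et al. (2020).

## 3 Contracting for a single generation

### 3.1 Centralized supply chain: the first-best benchmark

Capacity costs $c>0$ per unit, production costs $k\ge 0$ per unit, and the retail price is $r>k+c$. Demand $D\ge0$ has an arbitrary distribution with tail $\bar F(x)=\mathbb P(D>x)$. These data are common knowledge, and all firms are risk neutral. Define

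$$p=\frac{c}{r-k},\qquad S(x)=\mathbb E\min\{D,x\},\qquad R(x)=(r-k)S(x),\qquad \Pi(x)=R(x)-cx .$$

We assume $\bar F(0)>p$, since otherwise no capacity is profitable. The supply chain profit $\Pi$ is maximized at $x^*=\min\{x:\bar F(x)\le p\}$. Write $\Pi^*=\Pi(x^*)>0$, $R^*=R(x^*)$ and $p^*=\mathbb P(D\ge x^*)$. Then $p^*\ge p$, with equality if demand has no atom at $x^*$.

### 3.2 Decentralized supply chain: spot contracts

We describe a wholesale price $w\ge k$ by the OEM's fraction of the gross margin, $z=(r-w)/(r-k)\le1$. At capacity $x$ she earns $zR(x)$, and the supplier earns

$$\pi(x,z)=\Pi(x)-zR(x).$$

Throughout, an indifferent supplier builds the capacity that the OEM asks for.

**Proposition 1.** *The OEM's profit under the best spot contract is*

$$M=\max_{0\le x\le x^*}\Big(1-\frac{p}{\mathbb P(D\ge x)}\Big)R(x)>0 .$$

The number $M$ limits both the value of extra capacity and the chance that a shortage is detected.

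**Lemma 1.** *(a) If $0<x<q$, then $\Pi(q)-\Pi(x)\le M\ln\big(R(q)/R(x)\big)$.*

*(b) If $y>1$ and $R(x)\ge yM$, then $\bar F(x)\le py/(y-1)$.*

## 4 Long-term contracts for multiple generations

We now consider generations $t=0,1,\dots$ with i.i.d. demands and a pool of identical suppliers. Capacity lasts for one generation. All firms have discount factor $\delta\in(0,1)$, and we put $\beta=\delta/(1-\delta)$.

### 4.1 History-dependent contracts: the second-best benchmark

Each generation has four steps:

1. The OEM selects a supplier and a wholesale price $w\ge k$.
2. The supplier privately builds capacity $x\ge0$.
3. Demand $D$ is publicly observed, and the supplier delivers $\min\{D,x\}$ units at price $w$.
4. The OEM may pay non-negative bonuses.

A *contract* prescribes the supplier, price, capacity and bonuses as measurable functions of the public history, which may include public lotteries. Expected discounted payments and costs must be finite. The contract is *admissible* if, along its path of play:

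- **(A1)** No supplier can raise his net present value (NPV) by departing from the prescribed capacities.
- **(A2)** After each delivery has been paid for, the OEM's remaining NPV, net of bonuses, is non-negative.

Condition (A2) says only that the OEM would not rather quit. Every self-enforcing agreement of this form satisfies it.

Let $\mathrm{OPT}$ be the supremum of $(1-\delta)$ times the OEM's NPV over admissible contracts. A *single-price contract* uses one price throughout and no bonuses, but may have any history-dependent or random renewal rule. Let $\mathrm{SP}$ be the same supremum over admissible single-price contracts. A contract *coordinates* if it is admissible and $x^*$ is built in every generation.

Consider a generation on the path of an admissible contract, with terms $z$ and prescribed capacity $q$. Let $u$ and $v$ be the remaining NPVs of the OEM and the current supplier after step 3, conditional on $D$. The OEM's NPV in that generation is then $zR(q)+\mathbb E u$.

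**Lemma 2.** *We have $u,v\ge0$ and $u+v\le\beta\Pi^*$. Moreover, for all $0\le x<q$,*

$$z\big(R(q)-R(x)\big)\le \Pi(q)-\Pi(x)+\mathbb E\big[v\,1_{\{D>x\}}\big]. \tag{1}$$

### 4.2 Wholesale price contracts with quota renewal

MJKT's rule dismisses a supplier after any shortage, even one that occurs at the first-best capacity. The *quota contract* is the single-price contract that renews him if and only if he delivers at least $\min\{D,x^*\}$. A dismissed supplier is never rehired.

**Proposition 2.** *Let $\sigma\in[0,1]$ and $w=r-\sigma\Pi^*/S(x^*)$, so that the OEM earns $\sigma\Pi^*$ at capacity $x^*$. The following are equivalent:*

*(a) The quota contract at price $w$ coordinates.*

*(b) Some single-price contract at price $w$ coordinates.*

*(c) For all $0\le x<x^*$,*

$$\sigma\Big(1-\frac{R(x)}{R^*}\Big)\le \frac{\Pi^*-\Pi(x)}{\Pi^*}+\beta(1-\sigma)\bar F(x). \tag{2}$$

*In particular, the quota contract coordinates for $\sigma=\delta p^*/(1-\delta+\delta p^*)$.*

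We call the contract with this value of $\sigma$ the *basic quota contract*. Its price is at least $k+c$, and the OEM's profit per generation is

$$N=\frac{\delta p^*}{1-\delta+\delta p^*}\,\Pi^*,\qquad\text{equivalently}\qquad N=\beta p^*(\Pi^*-N). \tag{3}$$

In expectation, the OEM earns as much as if she received all supply chain profit after the first generation in which demand reaches $x^*$.

### 4.3 Simple contracts versus the optimal contract

For $\rho>0$, let $\Phi(\rho)$ be the unique $\varphi>1$ satisfying

$$\varphi-\ln\varphi=\min_{y>1}\Big\{y-\ln y+\frac{\rho y}{y-1}\Big\}. \tag{4}$$

The minimizer solves $(y-1)^3=\rho y$. Define $\kappa=\Phi(1)=4.805\ldots$

**Proposition 3 (main result).** *For every demand distribution, margin and discount factor,*

$$\max\{M,N\}\le \mathrm{SP}\le\mathrm{OPT}\le M\,\Phi(N/M)\qquad\text{and}\qquad \mathrm{OPT}\le\kappa\max\{M,N\}.$$

The OEM therefore secures a fixed fraction of the optimum by comparing two newsvendor calculations.

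The bound is much stronger when $M$ and $N$ are far apart. The right side of (4) lies between $1+\rho$ and $(1+\sqrt\rho)^2$, as the choice $y=1+\sqrt\rho$ shows. Hence

$$\Phi(\rho)\to1\ \text{ as }\rho\to0,\qquad \Phi(\rho)/\rho\to1\ \text{ as }\rho\to\infty. \tag{5}$$

Whenever one of the two simple contracts is far better than the other, it is nearly optimal among all admissible contracts.

**Proposition 4.** *Fix $\delta\in(0,1)$ and $\rho>0$. For every sufficiently small $p$ there is a bounded demand distribution with $M=1$ and $N=\rho$ such that, as $p\to0$,*

$$\mathrm{OPT}\to\Phi(\rho)\qquad\text{and}\qquad \mathrm{SP}\to\max\{1,\rho\}.$$

*Consequently, for every $\delta$, the supremum of $\mathrm{OPT}/\mathrm{SP}$ over margins and demand distributions equals $\kappa$.*

Thus $\kappa$ is the exact worst-case value of being able to vary prices and pay bonuses. The extreme instances have a high margin and a demand that is usually zero but occasionally very large.

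### 4.4 The OEM's share of supply chain profit

MJKT measure a contract by the OEM's share of $\Pi^*$. We determine the worst case of this share for two classes of demand.

**Case 1: Arbitrary demand.**

**Proposition 5.** *Fix $r,k,c$ and $\delta$. Then*

$$\inf_{F}\frac{\mathrm{OPT}}{\Pi^*}=\inf_F\frac{N}{\Pi^*}=\frac{\delta p}{1-\delta+\delta p}.$$

*The corresponding infimum is zero for the spot contract. It is also zero for MJKT's renewal rule, even when the price is optimized for each distribution.*

By this criterion the basic quota contract is exactly optimal. The guarantee vanishes as the margin grows, so a high margin alone does not ensure a large share under any admissible contract. An assumption on the shape of demand is needed.

**Case 2: Demand with an increasing failure rate.** We call $D$ *IFR* if $\bar F(0)=1$ and $\ln\bar F$ is concave where it is finite. This includes advance orders plus exponential, Erlang, uniform or truncated normal demand. Let $\sigma_\delta\in(0,1)$ solve

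$$(1-\sigma_\delta)e^{\sigma_\delta}=1-\delta .$$

**Proposition 6.** *For every IFR demand and every margin, the quota contract with price $r-\sigma_\delta\Pi^*/S(x^*)$ coordinates and gives the OEM the share $\sigma_\delta$. Coordinating single-price contracts cannot guarantee a larger share over this class.*

For demand $b+\mathrm{Exp}(\lambda)$ with $b\lambda\le1$, MJKT obtain the limiting share $\delta(1+b\lambda)/(1+\delta b\lambda)$ as the margin grows. This is at most $2\delta/(1+\delta)$. The share $\sigma_\delta$ is larger, because $e^{\sigma_\delta}>1+\delta$, and it holds at every margin.

| $\delta$ | 0.50 | 0.85 | 0.90 | 0.95 |
|---|---|---|---|---|
| MJKT limit, $b=0$ | 0.500 | 0.850 | 0.900 | 0.950 |
| MJKT limit, $b\lambda=1$ | 0.667 | 0.919 | 0.947 | 0.974 |
| $\sigma_\delta$ (any IFR demand, any margin) | 0.768 | 0.941 | 0.962 | 0.981 |

**A numerical example.** Take MJKT's data $r=10^7$, $c=10^5$, $k=0$, $b=50$, $1/\lambda=100$, and let $\delta=0.9$. Their rule coordinates at $w\approx1.07\cdot10^6$ and leaves 7.5% of the profit to suppliers. Proposition 6 coordinates at $w\approx0.71\cdot10^6$ and leaves them 3.8%.

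## 5 Extensions

### 5.1 Generation-dependent demand and costs

MJKT leave generation-dependent data to future research. Suppose that a public Markov state $\theta_t$ determines $r,k,c$ and the joint law of $(D_t,\theta_{t+1})$. The state may record time and past demands, but decisions do not affect it. It is updated in step 3. We assume that every state satisfies the conditions of §3 and that

$$W(\theta)=\mathbb E_\theta\sum_{t\ge0}\delta^t\Pi^*(\theta_t)<\infty .$$

Let $\tau$ be the first $t\ge0$ with $D_t\ge x^*(\theta_t)$. Define

$$\mathcal M(\theta)=\mathbb E_\theta\sum_{t\ge0}\delta^tM(\theta_t),\qquad \mathcal N(\theta)=\mathbb E_\theta\sum_{t>\tau}\delta^t\Pi^*(\theta_t),\qquad V=W-\mathcal N .$$

In state $\theta$, the basic quota contract now uses the quota $x^*(\theta)$ and the price $r-N(\theta)/S(x^*)$, where

$$N(\theta)=\delta\,\mathbb E_\theta\big[V(\theta_1)1_{\{D_0\ge x^*(\theta)\}}\big].$$

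**Proposition 7.** *(a) If this price is at least $k$ in every state, the basic quota contract coordinates and gives the OEM the NPV $\mathcal N$.*

*(b) If $\mathbb E_\theta[V(\theta_1)\mid D_0]$ is non-decreasing in $D_0$ for every $\theta$, then the OEM's NPV under any admissible contract is at most $\mathcal M\,\Phi(\mathcal N/\mathcal M)$ and at most $\kappa\max\{\mathcal M,\mathcal N\}$.*

Spot contracts earn $\mathcal M$, so under both conditions the factor $\kappa$ is unchanged. The condition in (b) says that high demand is not bad news about the future. It holds whenever $D_t$ and $\theta_{t+1}$ are conditionally independent.

Both conditions hold in the growth model that MJKT suggest. There, costs are fixed and $D_t=b_0\gamma^t+A_t$ with i.i.d. exponential $A_t$, and we take $1\le\gamma<1/\delta$. The state is time, so the condition in (b) is immediate. Since $\Pi^*_{t+1}\le\gamma\Pi_t^*$,

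$$N_t\le \frac{\delta\gamma p}{1-\delta\gamma+\delta\gamma p}\,\Pi^*_t\le\Pi_t^*,$$

and every price is at least $k+c$.

### 5.2 Multiple components

Return to i.i.d. demand and let the product need $m$ components. Each has its own supplier pool, costs $c_i>0$ and $k_i\ge0$, and price $w_i\ge k_i$. Put $c=\sum c_i$, $k=\sum k_i$ and $w=\sum w_i$.

Suppliers build simultaneously. Each produces and is paid for $\min\{D,x_1,\dots,x_m\}$ units. After a shortage, the bottleneck suppliers are publicly identified. Condition (A1) now requires compliance to be optimal for each supplier when the others comply.

**Proposition 8.** *For every $m$, the bounds of Proposition 3 and the share guarantees for quota contracts in Propositions 5 and 6 remain valid. The simple contracts use prices $w_i=k_i+(w-k)c_i/c$, and the quota contract dismisses a bottleneck supplier who holds output below $\min\{D,x^*\}$.*

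## 6 Discussion and conclusion

We have measured what an OEM gives up by keeping her supply contracts simple. In the stationary model, history-dependent prices and bonuses multiply her profit by at most $\kappa$, and this factor is exact. They add nothing to her worst-case share of first-best profit. For IFR demand they add at most $(1-\sigma_\delta)\Pi^*$.

For practice, the form of the renewal clause matters. Renewal should depend on meeting demand up to an agreed quota. A supplier who may be dismissed even after building the agreed capacity has less reason to build it, and in the worst case the threat loses all its value.

The analysis has limits. The benchmark excludes orders above demand. It also excludes court-enforced premiums larger than the OEM's stake in the future, such as unrestricted quantity premiums (Tomlin 2003). The OEM must know costs and the demand distribution to set her terms. We leave open whether a constant factor survives with private cost information or with capacity that lasts for several generations.

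## Appendix: Proofs

### Proof of Proposition 1

The maximand is upper semicontinuous, and it is positive for small $x>0$. So the maximum exists and is positive.

The function $\pi(\cdot,z)$ is concave, with left derivative $(r-k)[(1-z)\mathbb P(D\ge x)-p]$. Hence any $x\in(0,x^*]$ is optimal for the supplier at $z=1-p/\mathbb P(D\ge x)$, and the OEM can earn $M$.

Conversely, if $q>0$ is optimal at some $z>0$, then $(1-z)\mathbb P(D\ge q)\ge p$. This gives $q\le x^*$ and $zR(q)\le M$. ∎

### Proof of Lemma 1

For every $x\ge0$,

$$(\bar F(x)-p)R(x)\le M\bar F(x).$$

For $x<x^*$ this follows from Proposition 1 and $\bar F(x)\le\mathbb P(D\ge x)$. For $x\ge x^*$ the left side is non-positive.

Multiplying by $(r-k)/R(x)$ gives $\Pi'\le MR'/R$ almost everywhere, and integration proves (a). Rearranging gives $\bar F(x)(1-M/R(x))\le p$, which proves (b). ∎

### Proof of Lemma 2

Condition (A2) gives $u\ge0$. Any supplier can secure zero by never building capacity, so all suppliers have non-negative NPVs, and $v\ge0$. The remaining NPVs of all firms sum to at most $\beta\Pi^*$. Hence $u+v\le\beta\Pi^*$.

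Let the supplier build $x<q$. If $D\le x$, the public history is unchanged and he resumes compliance. If $D>x$, he never builds again. By (A1),

$$\pi(q,z)+\mathbb Ev\ge\pi(x,z)+\mathbb E[v1_{\{D\le x\}}],$$

which is (1). ∎

### Proof of Proposition 2

Here $z=\sigma\Pi^*/R^*\in[0,1]$ and $\pi(x^*,z)=(1-\sigma)\Pi^*$. Clearly (a) implies (b). Under (b) we have $v\le\beta(1-\sigma)\Pi^*$, so (1) gives (c).

Assume (c), and let $V=(1-\sigma)\Pi^*/(1-\delta)\ge0$ be the value of compliance. For $x<x^*$, inequality (2) says

$$\pi(x,z)+\delta(1-\bar F(x))V\le V.$$

For $x\ge x^*$ we have $\pi(x,z)\le\pi(x^*,z)$, so $\pi(x,z)+\delta V\le V$. Iterating these inequalities shows that no strategy earns more than $V$, which is (A1). The OEM's profit is never negative, so (A2) holds.

Finally, the stated value of $\sigma$ satisfies $\sigma=\beta(1-\sigma)p^*$. Since $\bar F(x)\ge p^*$ for $x<x^*$, it satisfies (2). ∎

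### A bound for one generation

For $\varphi>y>1$, define

$$\mu=\frac{\varphi}{\varphi-1},\qquad a_1=\mu\Big(y-1+\ln\frac\varphi y\Big),\qquad a_2=\frac{\mu y}{y-1}.$$

The concave function $n\mapsto n-\mu(n-y)+\mu\ln(n/y)$ is maximized at $n=\varphi$, where it equals $a_1$. Thus

$$n-\mu(n-y)+\mu\ln(n/y)\le a_1\qquad\text{for all }n>0. \tag{6}$$

Taking $n=y$ gives $a_1\ge y$. Also $a_2>\mu>1$.

**Lemma 3.** *Let $z\le1$ and $q\ge0$. Let $u,v,G,H$ be non-negative integrable random variables, jointly distributed with $D$. Suppose that (1) holds for all $0\le x<q$, that $\mathbb E[H\mid D]$ is non-decreasing in $D$, and that*

$$u\le G,\qquad \mu(u+v)\le G+\mu H .$$

*Then*

$$zR(q)+\mathbb Eu\le a_1M+a_2\,\mathbb E[H1_{\{D\ge x^*\}}]+\mathbb EG .$$

*Proof.* Put $n=zR(q)/M$. If $n\le y$, the claim follows from $y\le a_1$ and $u\le G$.

Otherwise $z>0$, and we can choose $x\in(0,q)$ with $zR(x)=yM$. By (1) and Lemma 1(a),

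$$0\le M\big[\ln(n/y)-(n-y)\big]+\mathbb E[v1_{\{D>x\}}].$$

Add $\mu$ times the right side to $zR(q)+\mathbb Eu$ and apply (6):

$$zR(q)+\mathbb Eu\le a_1M+\mathbb E\big[u+\mu v1_{\{D>x\}}\big].$$

On $\{D\le x\}$ the integrand is $u\le G$. On $\{D>x\}$ it is at most $\mu(u+v)\le G+\mu H$. It therefore suffices to show that

$$\mathbb E[H1_{\{D>x\}}]\le\frac{y}{y-1}\,\mathbb E[H1_{\{D\ge x^*\}}].$$

This is immediate if $x\ge x^*$. If $x<x^*$, monotonicity gives $\mathbb E[H\mid D>x]\le\mathbb E[H\mid D\ge x^*]$. Since $z\le1$, we also have $R(x)\ge yM$, so Lemma 1(b) gives $\bar F(x)\le p^*y/(y-1)$. Multiplying these two inequalities completes the proof. ∎

### Proof of Proposition 3

The repeated spot contract and the basic quota contract are admissible single-price contracts. This gives the lower bounds.

For the upper bounds, fix $\varphi>y>1$ and an admissible contract. Put $\Gamma=(a_1M+a_2N)/(1-\delta)$. Suppose that, in every generation, the OEM's NPV is almost surely at most $\Gamma+\varepsilon$, where $\varepsilon\ge0$. This holds for $\varepsilon=\Pi^*/(1-\delta)$.

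Apply Lemma 3 in any generation, with the constants

$$G=\delta(\Gamma+\varepsilon),\qquad H=\beta(\Pi^*-N).$$

Bonuses are non-negative, so $u\le G$. By Lemma 2 and $a_2\ge\mu$,

$$\mu(u+v)\le\mu\beta N+\mu H\le G+\mu H.$$

By (3), $\mathbb E[H1_{\{D\ge x^*\}}]=N$. The OEM's NPV is therefore at most

$$a_1M+a_2N+\delta(\Gamma+\varepsilon)=\Gamma+\delta\varepsilon .$$

Iterating removes the error term, and we obtain

$$\mathrm{OPT}\le a_1M+a_2N. \tag{7}$$

Now let $y$ be the minimizer in (4) and $\varphi=\Phi(\rho)$. Then $\varphi>y$, since $s-\ln s$ increases for $s>1$. Moreover,

$$a_1+\rho a_2=\mu\Big(\ln\varphi-1+y-\ln y+\frac{\rho y}{y-1}\Big)=\mu(\varphi-1)=\Phi(\rho). \tag{8}$$

Choosing $\rho=N/M$ turns (7) into $\mathrm{OPT}\le M\Phi(N/M)$. Choosing $\rho=1$ gives $a_1+a_2=\kappa$, and hence $\mathrm{OPT}\le\kappa\max\{M,N\}$. ∎

### A family of demand distributions

Let $\zeta:[0,Y)\to(0,1-p]$ be non-increasing and right-continuous, with $\zeta(Y-)=0$. Define

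$$x(s)=\frac1c\int_0^s(1-\zeta),\qquad \bar F(x(s))=\frac{p}{1-\zeta(s)}\quad(0\le s<Y).$$

On $[x(Y),\infty)$, complete $\bar F$ by any tail that is at most $p$. A change of variables and Proposition 1 give

$$R(x(s))=s,\quad \Pi(x(s))=\int_0^s\zeta,\quad x^*=x(Y),\quad p^*=p,\quad M=\sup_{s<Y}s\zeta(s). \tag{9}$$

### Proof of Proposition 4

*The instance.* Let $\varphi=\Phi(\rho)$ and $\xi=\min\{\rho/\varphi,\ (1-1/\varphi)/2\}$. For $p\le\xi$, set

$$\zeta(s)=\begin{cases}\min\{1-\xi,\ 1/s\},&0\le s<\varphi,\\ p\,(1/s-1/Y),&\varphi\le s<Y,\end{cases}$$

and let $\bar F=0$ from $x^*$ onward. By (9), $M=1$.

As $Y$ increases from $\varphi$, the value $\Pi^*$ increases continuously from less than $\varphi$ to infinity. For small $p$ we can therefore choose $Y$ so that

$$\beta p\,\Pi^*=\rho(1+\beta p).$$

By (3), this means $N=\rho$.

*A contract that approaches $\Phi(\rho)$.* Initially the price is $k$ and the prescribed capacity is $q=x(\varphi)$. If $D=0$, these terms continue. If $D>0$ and the supplier delivers at least $\min\{D,q\}$, he is retained forever at price $r$ and builds $x^*$. Otherwise he is replaced.

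Condition (A2) is clear, and compliance is optimal at price $r$. Under the initial terms, building more than $q$ only adds cost. Building $x(s)<q$ saves $\int_s^\varphi(1-\zeta)$ and loses

$$\beta\Pi^*\bar F(x(s))\ge\frac{\rho}{1-\zeta(s)}.$$

If $\zeta(s)=1-\xi$, the saving is at most $\varphi\le\rho/\xi$. Otherwise $s>1$ and $\zeta(s)=1/s$, and by (4) the saving is

$$(\varphi-\ln\varphi)-(s-\ln s)\le\frac{\rho s}{s-1}=\frac\rho{1-\zeta(s)}.$$

So no one-generation deviation pays. The case $s=0$ shows that the value of compliance is non-negative, and (A1) follows by iteration as in Proposition 2.

The OEM expects $R(q)=\varphi$ per generation under the initial terms. These terms end with probability $\bar F(0)=p/\xi$ in each generation. Hence

$$\mathrm{OPT}\ge\frac{(1-\delta)\varphi}{1-\delta+\delta p/\xi}\to\varphi .$$

Proposition 3 gives the matching upper bound.

*Single-price contracts.* Fix an admissible one. We may assume $z>0$. Consider any generation on its path, and let $n=zR(q)$ be the OEM's expected profit in it. Since there are no bonuses, $v\le\beta\max_x\pi(x,z)$.

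Suppose first that $z\ge p/\varphi$. Then $\zeta\le z$ on $[\varphi,Y)$, so $\max_x\pi(x,z)\le\varphi$. If $n>1$, use (1) at the point where $zR(x)=1$. Lemma 1(a) and $\bar F\le p/\xi$ give

$$n-1-\ln n\le\beta\varphi p/\xi .$$

Thus $n\le1+o(1)$.

Suppose next that $z<p/\varphi$. If $n>p$, use (1) at the point where $zR(x)=p$, so that $R(x)>\varphi$. Then $\bar F(x)\le p/(1-p)$ and

$$\Pi(q)-\Pi(x)\le p\ln(n/p)\le\sqrt{pn}.$$

Since $v\le\beta\Pi^*$,

$$n\le p+\sqrt{pn}+\frac{\rho(1+\beta p)}{1-p}.$$

Thus $n\le\rho+o(1)$.

Both estimates are uniform over contracts and histories, so $\limsup\mathrm{SP}\le\max\{1,\rho\}$. Proposition 3 gives the reverse inequality. The last claim follows by taking $\rho=1$. ∎

### Proof of Proposition 5

Put $\alpha=\delta p/(1-\delta+\delta p)$. Since $p^*\ge p$, we always have $\mathrm{OPT}\ge N\ge\alpha\Pi^*$.

For $0<\varepsilon\le\min\{1/2,1-p\}$, take $Y=e^{1/\varepsilon}$ and

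$$\zeta(s)=\varepsilon\Big(\frac1{\max\{s,1\}}-\frac1Y\Big).$$

Let $\bar F=(1-\varepsilon)p$ on $[x^*,X)$ and $\bar F=0$ from $X$ onward, with $X$ so large that $\Pi(X)<0$. By (9), $\Pi^*=1$, $M\le\varepsilon$ and $N=\alpha$. Proposition 3 and (5) give $\mathrm{OPT}\to\alpha$ as $\varepsilon\to0$, while the spot share tends to zero.

Now consider MJKT's rule with any $z>0$. The supplier chooses a capacity $q$ that maximizes $\pi(x,z)/(1-\delta+\delta\bar F(x))$. The maximum value $V$ lies in $[0,1/(1-\delta)]$. Thus $\Pi(q)\ge0$, so $q<X$ and $\bar F(q)\ge(1-\varepsilon)p$.

For $x<q$, optimality gives

$$\pi(x,z)-\pi(q,z)\le\delta V\big(\bar F(x)-\bar F(q)\big)\le\beta p\Big(\frac1{1-\varepsilon}-(1-\varepsilon)\Big)\le3\beta p\varepsilon .$$

If $q>0$, take $R(x)=R(q)/2$. By Lemma 1(a), the left side is at least $zR(q)/2-\varepsilon\ln2$. Hence $zR(q)\le2\varepsilon(\ln2+3\beta p)$, which tends to zero uniformly in the price. ∎

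### Proof of Proposition 6

Write $\sigma=\sigma_\delta$. We verify (2).

*An auxiliary function.* On $[0,1]$ let

$$\psi(s)=s+(1-s)\ln(1-s)=\sum_{j\ge2}\frac{s^j}{j(j-1)} .$$

The coefficients sum to one, so $\psi(s)=\mathbb E s^J$ for a random integer $J\ge2$. For $s,s'\in[0,1]$ it follows that

$$\psi(s)\ge s^2/2,\qquad \psi(ss')\le s^2\psi(s'),\qquad \psi(s)\psi(s')\le\psi(ss'). \tag{10}$$

The last inequality holds because $s^J$ and $(s')^J$ are both non-increasing in $J$ and so have non-negative covariance.

The function $\psi$ is convex. Its tangent at $1-e^{-\sigma}$ gives

$$\sigma s\le\psi(s)+\sigma-1+e^{-\sigma}=\psi(s)+\beta(1-\sigma), \tag{11}$$

where the equality uses the definition of $\sigma$.

*Comparison with a shifted exponential.* Define $g$ on $[0,1)$ by $g(R(x)/R^*)=\bar F(x)$. This is the total-time-on-test change of variables from reliability theory. The right derivative of $g$ is $-S(x^*)$ times the failure rate, so $g$ is concave. It remains concave when we set $g(1)=p$. Also $g(0)=1$ and

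$$\frac{\Pi(x)}{R^*}=\int_0^{R(x)/R^*}\Big(1-\frac p{g}\Big).$$

Fix $x<x^*$ and put

$$t=1-\frac{R(x)}{R^*},\quad f=\bar F(x),\quad h=\frac{f-p}t,\quad \eta=1-\frac pf,\quad \omega=1-p.$$

Then $0<\eta\le\omega$ and $t=f\eta/h$.

Let $\ell(s)=p+h(1-s)$ be the line that meets $g$ at $1-t$ and at $1$. Concavity gives $g\ge\ell$ on $[1-t,1]$ and $g\le\min\{1,\ell\}$ on $[0,1-t]$. In particular $\ell(0)\ge1$, so $h\ge\omega$.

The ratio $(\Pi^*-\Pi(x))/\Pi^*$ is the fraction of $\int_0^1(1-p/g)$ that comes from $[1-t,1]$. Replacing $g$ by $\min\{1,\ell\}$ can only lower this fraction. After the replacement, the integral over $[1-t,1]$ is $f\psi(\eta)/h$, and the whole integral is $[\psi(\omega)+\omega(h-\omega)]/h$. Therefore

$$\frac{\Pi^*-\Pi(x)}{\Pi^*}\ge\frac{f\,\psi(\eta)}{\psi(\omega)+\omega(h-\omega)}.$$

By the first inequality in (10), the denominator is at most

$$\psi(\omega)\Big(1+\frac{2(h-\omega)}\omega\Big)\le\psi(\omega)\Big(\frac h\omega\Big)^2.$$

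The other two inequalities in (10) now give

$$\frac{\Pi^*-\Pi(x)}{\Pi^*}\ge f\Big(\frac\omega h\Big)^2\frac{\psi(\eta)}{\psi(\omega)}\ge f\Big(\frac\omega h\Big)^2\psi\Big(\frac\eta\omega\Big)\ge f\,\psi\Big(\frac\eta h\Big).$$

By (11), the right side of (2) is therefore at least $f\sigma\eta/h=\sigma t$. This proves (2).

*Sharpness.* Let $D\sim\mathrm{Exp}(1)$, and suppose that a share $\sigma'\in(0,1]$ satisfies (2) for all small $p$. Evaluate (2) at $x=x^*-\sigma'$, where $x^*=\ln(1/p)$. Dividing by $p$ and letting $p\to0$ gives

$$\sigma'(e^{\sigma'}-1)\le e^{\sigma'}-1-\sigma'+\beta(1-\sigma')e^{\sigma'}.$$

This is $(1-\sigma')e^{\sigma'}\ge1-\delta$, which means $\sigma'\le\sigma_\delta$. Condition (2) only becomes stricter as the share increases, so Proposition 2 completes the proof. ∎

### Proof of Proposition 7

Conditioning on the first generation gives

$$V(\theta)=\Pi^*(\theta)-N(\theta)+\delta\,\mathbb E_\theta V(\theta_1),\qquad \mathcal N(\theta)=N(\theta)+\delta\,\mathbb E_\theta\mathcal N(\theta_1).$$

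Let $\varepsilon_j(\theta)=\delta^j\mathbb E_\theta W(\theta_j)$. It tends to zero because $W(\theta)$ is finite.

(a) Since $0\le V,\mathcal N\le W$, iterating the recursions shows that compliance gives the supplier $V$ and the OEM $\mathcal N$.

Building more than $x^*$ does not pay, because the price is at most $r$. Building $x<x^*$ raises the supplier's current profit by at most $zR^*=N(\theta)$. It costs him

$$\delta\,\mathbb E_\theta[V(\theta_1)1_{\{D_0>x\}}]\ge N(\theta).$$

Condition (A1) follows by iteration. Condition (A2) holds because $\mathcal N\ge0$.

(b) Fix $\varphi>y>1$ and put $\Gamma=a_1\mathcal M+a_2\mathcal N$. Define $u$ and $v$ conditional on both the demand and the next state $\theta'$. The proof of Lemma 2 gives (1), together with $u,v\ge0$ and $u+v\le\delta W(\theta')$.

We claim that the OEM's NPV in state $\theta$ is at most $\Gamma(\theta)+\varepsilon_j(\theta)$ for every $j$. For $j=0$ this holds because her NPV is at most $W$. Given the claim for $j$, take

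$$G=\delta\big(\Gamma(\theta')+\varepsilon_j(\theta')\big),\qquad H=\delta V(\theta').$$

Then $u\le G$ and $\mu(u+v)\le\mu\delta\mathcal N(\theta')+\mu H\le G+\mu H$. Lemma 3 bounds her NPV by

$$a_1M(\theta)+a_2N(\theta)+\mathbb EG=\Gamma(\theta)+\varepsilon_{j+1}(\theta).$$

Letting $j\to\infty$ gives the bound $\Gamma$. Now apply (8), first with $\rho=\mathcal N(\theta_0)/\mathcal M(\theta_0)$ and then with $\rho=1$. ∎

### Proof of Proposition 8

Let $q$ be the smallest prescribed capacity in a generation. If supplier $i$ alone builds $x<q$, he saves at least $c_i(q-x)$, and the public history is unchanged when $D\le x$. As in Lemma 2,

$$c_i(q-x)-(w_i-k_i)\big(S(q)-S(x)\big)\le\mathbb E[v_i1_{\{D>x\}}].$$

Summing over $i$ gives (1) with $v=\sum_iv_i$. We still have $z\le1$, $u,v\ge0$ and $u+v\le\beta\Pi^*$. The proof of the upper bounds in Proposition 3 therefore applies unchanged.

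For the lower bounds, use the stated prices and suppose that all other suppliers build the prescribed common capacity $q$. Supplier $i$ gains nothing from building more than $q$. For $x\le q$ he earns $(c_i/c)\,\pi(x,z)$ and faces the same dismissal probability as a single supplier. His incentive constraints are thus the single-supplier constraints multiplied by $c_i/c$, and the OEM's profit is unchanged. ∎
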